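# Watermark Removal without Clean Text: Key Recovery and Data Bounds for Low-Rank Output Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

An output watermark such as OpenStamp adds a secret low-rank update to the output head of an open-weight language model. Its security requires that users cannot separate this update from the unreleased base head. We show that the released checkpoint can reveal the update by itself. A head update changes when the model writes a token, but not what the model infers after reading it, and this breaks the stationarity of the base model. For keys with independent rows, we turn the inconsistency into a polynomial-time attack that uses no clean text, reference model, or detector access. It recovers the context-dependent part of the watermark, and for green lists it recovers the key and the base checkpoint exactly. The main conditions concern three-token statistics: they must be nearly stationary and diffuse, and the list selected before a token must be correlated with what follows that token. For arbitrary keys and a known token-frequency table, we give a removal bound in which the number of clean tokens has no explicit dependence on the vocabulary size $V$. Without the correlation condition, restoring a model marked with $L$ lists of strength $\delta$ can require $\Omega(VL/\delta^2)$ clean tokens.

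## 1 Introduction

A watermark for an open-weight large language model (LLM) must be stored in the weights, because users control decoding. OpenStamp stores it in the output head and keeps the base head private [1]. Relearning that head appears expensive: its authors report perplexity 351.7 after retraining it on 800 million tokens, against 15.1 for the marked model. Shekhar, Samaraweera, and Howard [2] ask how much of the watermark's evidence survives modification. They determine the worst case over logit residuals of bounded span, and their resulting miss-probability certificates all equal one. This leaves open whether a user who lacks the key can find a worst-case residual, and how much clean text the search requires.

Let $h(x)$ be the decoder state at prefix $x$. With $V$ tokens and $L$ green lists, OpenStamp's update and logit shift are

$$
\Delta W=GSP,\qquad \Delta W\,h(x)=G\,s(x),\qquad s(x)=SPh(x)\in\mathbb R^L. \tag{1}
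$$

The *selector* $s$ assigns weights to the lists. The *key* $G\in\mathbb R^{V\times L}$ records which tokens each list favors.

Suppose that the list used in sports contexts favors the word "orchard." If the language itself had this preference, then "orchard" would be evidence of sports, and a text that began with it would more often continue with sports. The marked model does not draw this inference, because the layers that read its input are unchanged. An attacker can therefore compare what follows "orchard" when the model writes it with what follows when it is supplied as a prompt. The difference measures the row of $G$ for that word. We obtain four results from this comparison.

- We estimate each row of a random key, up to a context-independent bias, from the marked probabilities at prefixes of length at most two (Theorem 4.1). The attack runs in polynomial time and covers hard and soft selectors.
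- We round these estimates to recover green lists exactly (Corollary 4.2). Every detector then has true-positive rate equal to its false-positive rate. For a stationary base model, lowering the watermark strength does not prevent recovery.
- We treat arbitrary keys, including keys designed against the base model (Theorem 4.3). Given token frequencies, the clean-data bound has no factor of $V$.
- We show that the correlation condition cannot be dropped (Theorem 4.4).

We define the model in Section 3, state the results in Section 4, and check the conditions for a topic model in Section 5. Proofs are in Appendix A. The results are theoretical, and we have not measured the conditions on released checkpoints.

## 2 Related Work

**Watermark stealing and removal.** Green lists were introduced in [3]. Existing attacks compare marked text with an auxiliary model [4], average over several keys or models [5, 6], search a small seed space [7], or use quality and perturbation oracles [8]. The closest attack without a reference model is De-mark [9]. It targets $n$-gram watermarks and assumes that a prompt can make the base model choose between two given tokens without systematic preference. We use a symmetry of the text distribution instead, and allow the selector to depend on meaning.

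**Open-weight watermarks.** Christ et al. [10] prove unremovability for a Gaussian token bias, assuming that the attacker's posterior on the base bias is Gaussian. A token bias is the part that Theorem 4.1 leaves undetermined. Under our conditions, the analogous uncertainty assumption fails for the context-dependent part of a head update. GaussMark [11] and watermark distillation [12] change internal layers and are outside our scope. Durability under fine-tuning is studied empirically in [1, 2, 13].

**Statistical tools.** Our estimating equation is a multiplicative instrumental-variable moment [14]. For a hard selector, it has the form used in label-shift correction [15]. Three-token moments are standard in learning hidden Markov models [16], and output embeddings have been predicted empirically from single-token hidden states [17]. Theorem 4.3 uses exhaustive sampling [18] and averaged Bayes mixtures [19]. The new step is that the marked model supplies its own clean reference, because prompting with a token bypasses that token's row of the key.

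## 3 Model

### 3.1 Paired models and detector

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $\varnothing$ denote the empty prefix. The base model has next-token probabilities $p(y\mid x)>0$ and generates $Y_1,Y_2,\ldots$. Write $p(x)$ for the probability of prefix $x$, and $f=p(\cdot\mid\varnothing)$. For a stationary model, $f$ is the token-frequency table.

The selector is any bounded map $s$ from prefixes to $\mathbb R^L$. A key with rows $G_y$ is *admissible* if $|G_y\cdot s(x)|\le\delta$ for all $x,y$. The marked model is

$$
q(y\mid x)=\frac{p(y\mid x)e^{G_y\cdot s(x)}}{Z(x)},\qquad Z(x)=\sum_w p(w\mid x)e^{G_w\cdot s(x)}. \tag{2}
$$

We take $0<\delta\le1$. The letters $c,C$ denote positive absolute constants that may change between lines. For any fixed larger $\delta$, the upper bounds hold with constants depending on $\delta$.

A detector is any test of an $N$-token continuation, and it may use $p$, $q$, and $G$. Its false-positive rate (FPR) is its probability of flagging base-model text. Its true-positive rate (TPR) is its probability of flagging text from the modified model. The likelihood-ratio detector of [1, 2] is one example.

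To separate token bias from context dependence, put

$$
t(x)=s(x)-s(\varnothing),\qquad \mathcal U=\operatorname{span}\{t(x)\},\qquad \|v\|_*=\sup_x|v\cdot t(x)|.
$$

The supremum is over prefixes of all lengths, and we assume $\mathcal U\ne\{0\}$. Given row estimates $\widehat G_y$ and the table $f$, define the repaired model by

$$
\widehat p(y\mid x)\ \propto\ q(y\mid x)\,\frac{f_y}{q(y\mid\varnothing)}\,e^{-\widehat G_y\cdot t(x)}\ \propto\ p(y\mid x)\,e^{(G_y-\widehat G_y)\cdot t(x)}. \tag{3}
$$

For OpenStamp, this is a head update of rank at most $L$ together with a token bias.

### 3.2 Threat model and assumptions

The attacker can evaluate $q$ and $s$ and knows $\delta$. We treat the selector as public because OpenStamp's secret is the seed that generates $G$. The attacker also has token features $\Phi:\mathcal V\to\mathbb R^{d_\Phi}$ with Euclidean norm $\|\Phi(w)\|\le1$. Rescaled input embeddings are one choice. Define the *forecasts*

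$$
\Psi_p(x)=\sum_w p(w\mid x)\Phi(w),\qquad \Psi_q(x)=\sum_w q(w\mid x)\Phi(w).
$$

For a token $y$, let its predecessor $A$ have law $\pi_y(a)=\Pr(Y_1=a\mid Y_2=y)$, and put $F_y(a)=\Psi_p(ay)$. The *stationarity defect* is

$$
\varepsilon_y=\big\|\mathbb E_{\pi_y}F_y(A)-\Psi_p(y)\big\|. \tag{4}
$$

It compares $\mathbb E[\Phi(Y_3)\mid Y_2=y]$ with $\mathbb E[\Phi(Y_2)\mid Y_1=y]$. It vanishes when $(Y_1,Y_2)$ and $(Y_2,Y_3)$ have the same law, as they do for text that starts at a uniformly random position of a cyclic corpus.

Let $\nu_y$ be the $L^2(\pi_y)$ distance from $\mathbb E[F_y(A)\mid s(A)]$ to the affine functions of $s(A)$. Fix $\sigma,\lambda\in(0,1]$.

**Definition 3.1.** A token $y$ is *transmitting* if, for every $v\in\mathbb R^L$ and $A\sim\pi_y$,

$$
\operatorname{sd}(v\cdot t(A))\ge\lambda\|v\|_*, \tag{M1}
$$

$$
\big\|\operatorname{Cov}(F_y(A),\,v\cdot t(A))\big\|\ge\sigma\operatorname{sd}(v\cdot t(A)), \tag{M2}
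$$

$$
\delta\nu_y\le c_0\sigma. \tag{M3}
$$

Here $\operatorname{sd}$ is the standard deviation, and $c_0>0$ is a sufficiently small absolute constant.

Condition (M1) says that the predecessors of $y$ exercise every direction of the selector. Condition (M2) is the memory condition: given $y$, the list weights before it are correlated with the token after it. Condition (M3) is automatic for a hard selector, meaning one whose values are standard basis vectors, since then $\nu_y=0$. For a soft selector it holds when the regression is nearly linear. It also holds whenever $\delta\le c_0\sigma$, because $\nu_y\le1$.

## 4 Results

### 4.1 From stationarity to key recovery

In this subsection, $p$, $s$, and $\Phi$ are fixed first. The rows of the key are then drawn independently from a known common law on admissible rows. This includes OpenStamp when its pseudorandom function is modeled as random. Put $M(x)=\mathbb E\,e^{G_y\cdot s(x)}$. For green fraction $\gamma$ and boost $\delta_{\rm wm}$, this is $M(x)=\prod_{i=1}^L(1-\gamma+\gamma e^{\delta_{\rm wm}s_i(x)})$.

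For each token $y$, the attacker forms

$$
\widehat\pi(a)\propto q(a\mid\varnothing)\,q(y\mid a)\,M(a),\qquad
\widehat m(\theta)=\mathbb E_{\widehat\pi}\Big[e^{-\theta\cdot t(A)}\big(\Psi_q(Ay)-\Psi_q(y)\big)\Big]. \tag{5}
$$

Row $G_y$ tilts the predecessor law by $e^{G_y\cdot t(A)}$. The correct $\theta$ undoes this tilt, after which (4) makes the moment small. All other rows enter through averages over many tokens.

Let $\widehat\Sigma=\operatorname{Cov}_{\widehat\pi}(t(A))$, viewed as an operator on $\mathcal U$. Let $\widehat R=\operatorname{Cov}_{\widehat\pi}(\Psi_q(Ay),t(A))\widehat\Sigma^{-1}$ be the least-squares slope, with pseudoinverse $\widehat R^+$. Starting from $\theta_0=0$, iterate

$$
\theta_{j+1}=\Pi_K\big(\theta_j+\alpha\,\widehat\Sigma^{-1}\widehat R^+\widehat m(\theta_j)\big),\qquad
K=\Big\{\theta\in\mathcal U:\max_{a\in\mathcal V}|\theta\cdot t(a)|\le2\delta\Big\}. \tag{6}
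$$

Here $\alpha>0$ is a small absolute constant, and $\Pi_K$ is projection in the norm $|v|_{\widehat\Sigma}=(v^\top\widehat\Sigma v)^{1/2}$. The estimate $\widehat G_y$ is the iterate after $\lceil C\log V\rceil$ steps. Under (M1), the single-token values $t(a)$ span $\mathcal U$. The whole attack therefore needs only $1+V+V^2$ forward passes, linear algebra, and $O(V\log V)$ convex quadratic programs in at most $L$ variables.

The error depends on collision probabilities at short prefixes. Write $\operatorname{col}(x)=\sum_wp(w\mid x)^2$, and for $\beta\in(0,1)$ set

$$
\kappa_y=\sum_a\pi_y(a)^2+\operatorname{col}(y)+\mathbb E_{\pi_y}\big[\operatorname{col}(A)+\operatorname{col}(Ay)\big],\qquad
\eta_y=\delta\sqrt{\kappa_yL\log(2V/\beta)}+\varepsilon_y .
$$

**Theorem 4.1 (Recovering the key from the marked model alone).** *There are absolute constants $c_1,C_1>0$ such that the following holds with probability at least $1-\beta$ over the key. Every transmitting token $y$ with $\eta_y\le c_1\sigma\lambda$ satisfies*

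$$
\|\widehat G_y-G_y\|_*\le\frac{C_1\eta_y}{\sigma\lambda}. \tag{7}
$$

The guarantee is separate for each token, so tokens that violate the conditions do not invalidate it for the others. There is no entropy or stationarity requirement at prefixes longer than two. Nevertheless, (7) controls the error at prefixes of every length, because they share one key.

Frequent tokens can dominate $\kappa_y$. If their rows are already known, the attacker can replace their factors $e^{G_w\cdot s(x)}$ in (2) by $M(x)$. The same proof then applies to the remaining rows, with the known tokens omitted from the sums of squares in $\kappa_y$ and $1/V$ added.

**Corollary 4.2 (Removal against every detector, and exact recovery).** *Suppose every token is transmitting and $\max_y\eta_y\le c_1\sigma\lambda$. Put $\Delta=C_1\max_y\eta_y/(\sigma\lambda)$.*

1. *With probability at least $1-\beta$, the repaired model (3) has $D_{\rm KL}(p(\cdot\mid x)\Vert\widehat p(\cdot\mid x))\le\Delta^2/2$ at every prefix. On this event, for every prompt, length $N$, and detector,*
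$$\mathrm{TPR}\le\mathrm{FPR}+\tfrac12\Delta\sqrt N.$$
2. *Suppose the entries of $G$ are independent, equal to $\delta_{\rm wm}$ with probability $\gamma$ and zero otherwise. Suppose also that $\|v\|_*\ge\tau(\max_iv_i-\min_iv_i)$ for all $v$, and that $\Delta<\tau\delta_{\rm wm}/2$. Then rounding recovers $G$ exactly, without using $f$, with probability at least $1-\beta-V\gamma^L$.*

A hard selector that uses every list has $\tau=1/2$. After exact recovery, subtracting $GSP$ restores the private base checkpoint. The attacker can then evade every detector and can also run the owner's detector. When $\varepsilon_y=0$, the bound $\Delta$ is proportional to the strength, so scaling the watermark down does not make the rounding condition harder to meet.

### 4.2 From random keys to arbitrary keys

A designer could correlate the rows so that their effects no longer average out. The next result allows any admissible key, and it drops the collision condition. It rests on the fact that a small random set of rows approximately determines the others, up to bias. Clean text is needed only to choose among guesses for those few rows.

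Fix $\zeta\in(0,1)$ and put $\rho=\zeta\sigma\lambda$. Let $B\ge1$ satisfy

$$
\sum_{x\in\mathcal V^j}p(x)\sum_w\big(p(w\mid x)-Bf_w\big)_+\le\rho\qquad(j=1,2). \tag{8}
$$

Write $p^{(N)}$ for the base law of the first $N$ tokens.

**Theorem 4.3 (Removing any key with a vocabulary-free amount of text).** *Suppose every position of the base text has marginal law $f$, and (8) holds. Suppose the transmitting tokens with $\varepsilon_y\le\rho\delta$ have $f$-mass at least $1-\zeta$. There is a randomized attack that receives $f,B,\rho$ and $n$ independent texts from $p^{(N)}$, and that for every admissible key outputs a law $\widehat p^{(N)}$ with*

$$
\frac1N\,\mathbb E\,D_{\rm KL}\big(p^{(N)}\Vert\widehat p^{(N)}\big)\le C\zeta\delta^2+\frac{D}{(n+1)N},
\qquad D=\Big\lceil\frac B{\rho^2}\Big\rceil L\log\frac3\rho. \tag{9}
$$

*If $f$ is not given, the bound holds with $D+V\log(3/\rho)$ in place of $D$.*

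With $D/(\zeta\delta^2)$ clean tokens, Pinsker's inequality gives $\mathbb E[\mathrm{TPR}-\mathrm{FPR}]\le C\delta\sqrt{\zeta N}$ for every detector. The vocabulary size affects this count only through $B$, $\sigma$, and $\lambda$. For a stationary model, $B=e^{(I+1)/\rho}$ always satisfies (8), where $I=I(Y_1Y_2;Y_3)$ is the mutual information. This follows from Markov's inequality, since the positive part of $\log(p(w\mid x)/f_w)$ has mean at most $I+1$.

If the selector is secret, the theorem can be applied with $s=h$ and $G=\Delta W$, provided the conditions hold for $h$. The attack enumerates up to $e^D$ guesses, so this result bounds data and makes no claim of efficiency.

### 4.3 Restoration without memory

The preceding attacks use information that passes across a token. When none does, the data requirement can be proportional to the full size of the key.

**Theorem 4.4 (The memory condition cannot be dropped).** *Let $L\ge4$ be even, and let $2L$ divide $V$. There is a hard selector and a finite family of stationary base models, with a common decoder and linear heads, such that $f$ is uniform, all probabilities are at most $2/V$, and (M1) holds with $\lambda=1/(2\sqrt L)$. Draw the base model uniformly from this family and mark it with independent green lists of fraction $\gamma$ and boost $\delta$. Every attack that receives the marked weights and at most $VL/(4\delta^2)$ clean tokens satisfies*

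$$
\mathbb E\sum_af_a\,D_{\rm KL}\big(p(\cdot\mid a)\Vert\widehat p(\cdot\mid a)\big)\ge\frac{\gamma^2(1-\gamma)^2\delta^2}{144}. \tag{10}
$$

In this family $\varepsilon_y=\nu_y=0$, $\kappa_y\le8/V$, and $B=2$, while the covariance in (M2) is zero. The lower bound concerns restoration of the base model. It does not assert that a detector succeeds against every less accurate attack.

## 5 Worked Example

Divide the vocabulary into $L\ge2$ equal classes, and let $\operatorname{cl}(w)$ be the class of $w$. For each topic $i\in\{1,\ldots,L\}$, let $R_i$ be any distribution with values in $[1/(2V),2/V]$ and mass $1/L$ on each class. Put

$$O_i=\tfrac12\operatorname{Unif}(\text{class }i)+\tfrac12R_i.$$

The base model draws a uniform topic $T$ and then draws tokens independently from $O_T$. The distributions $R_i$ are unknown to the attacker and contain $L(V-L)$ free parameters. Take $\Phi(w)=e_{\operatorname{cl}(w)}$ and any hard selector with $s(a)=e_{\operatorname{cl}(a)}$ on single tokens. For example, the selector can choose the most frequent class in the prefix.

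The model is stationary, so $\varepsilon_y=0$, and the selector is hard, so $\nu_y=0$. Every $O_i(w)$ is at most $L/V$, and $f_w\ge1/(2V)$. Hence $\kappa_y\le4L/V$ and $B=2L$. Each class has $\pi_y$-mass at least $1/(2L)$, which gives (M1) with $\lambda=1/(2\sqrt L)$.

For (M2), the bounds $O_i(y)\ge1/(4V)$ and $\sum_iO_i(y)\le3L/(2V)$ give $\Pr(T=i\mid Y_2=y)\ge1/(6L)$. Given $T$, the class indicators of $Y_1$ and $Y_3$ are independent with mean $\frac12e_T+\frac1{2L}\mathbf 1$. Therefore

$$\operatorname{Cov}(F_y(A),v\cdot t(A))=\tfrac14\operatorname{Cov}(e_T\mid Y_2=y)\,v.$$

We may assume that the coordinates of $v$ sum to zero. The inner product of this vector with $v$ is then at least $\|v\|^2/(24L)$, and $\operatorname{sd}(v\cdot t(A))\le\|v\|$. Thus $\sigma=1/(24L)$.

Corollary 4.2 now recovers the green lists with probability at least $1-\beta-V\gamma^L$ whenever $V\ge CL^5\log(2V/\beta)$. Table 1 compares the two families.

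**Table 1.** Restoring the base model when $V=L^6$, $L$ is even and large, $\gamma=1/4$, and $\delta\in(0,1]$.

| Base family | $\sigma$ | $\lambda$ | $\kappa_y$ | Clean tokens |
|---|---|---|---|---|
| Topic models | $1/(24L)$ | $1/(2\sqrt L)$ | $\le4L/V$ | None; recovery is exact with probability tending to one |
| Family of Theorem 4.4 | $0$ | $1/(2\sqrt L)$ | $\le8/V$ | More than $VL/(4\delta^2)$ for error $o(\delta^2)$ |

## 6 Conclusion

Keeping the base head private does not by itself hide an output watermark. When the base model is stationary, its short-prefix predictions are diffuse, and its tokens are transmitting, the released checkpoint gives away a random key. Under related conditions, any other key can be removed with a token-frequency table and a clean sample whose size has no explicit dependence on the vocabulary.

Our constants and powers of $L$ are not optimized, and the bounds do not establish a break of any deployed checkpoint. Instruction tuning and start-of-document effects may also make the stationarity defect large. The results suggest two directions for design: selectors that carry no information about later tokens, and watermarks that change how the model reads a token along with when it writes it.

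## A Proofs

Fix a transmitting token $y$ and drop its subscript. The symbol $\mathbb E_\pi$ averages over $A$ only. Let $g$ be the orthogonal projection of $G_y$ onto $\mathcal U$. Then $g\in K$ and $\|g-G_y\|_*=0$.

By (M1), $\Sigma=\operatorname{Cov}_\pi(t(A))$ is invertible on $\mathcal U$. For $v\in\mathcal U$, put

$$z=\Sigma^{-1/2}\big(t(A)-\mathbb E_\pi t(A)\big),\qquad \bar v=\Sigma^{1/2}v.$$

Condition (M1) gives $\|\bar v\|\ge\lambda\|v\|_*$, and therefore $\|z\|\le2/\lambda$. Decompose

$$
F(A)=\mathbb E_\pi F+\Gamma z+F_{\rm nl}+F_{\rm res}, \tag{11}
$$

where $\Gamma=\mathbb E_\pi[Fz^\top]$ and $F_{\rm res}=F-\mathbb E_\pi[F\mid s(A)]$. The term $F_{\rm nl}$ is orthogonal to $1$ and $z$, and has $L^2$ norm $\nu$. Condition (M2) says that $\|\Gamma\bar v\|\ge\sigma\|\bar v\|$. Define the clean moment

$$m(v)=\mathbb E_\pi\big[e^{v\cdot t(A)}(F-\mathbb E_\pi F)\big].$$

**Lemma A.1.** *For $v\in2K$, we can write $m(v)=\Gamma\xi+\xi'$ with*

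$$\bar v\cdot\xi\ge c\|\bar v\|^2,\qquad\|\xi\|\le C\|\bar v\|,\qquad\|\xi'\|\le C\delta\nu\|\bar v\|.$$

*In particular, $\|m(v)\|\ge c\sigma\lambda\|v\|_*$.*

*Proof.* Put $u=\bar v\cdot z$ and $b_0=\exp(\mathbb E_\pi[v\cdot t(A)])$. Then $|u|\le8\delta$, $\mathbb E_\pi u^2=\|\bar v\|^2$, and $b_0\in[e^{-4},e^4]$. Since $u$ is a function of $s(A)$, the term $F_{\rm res}$ contributes nothing to $m(v)$. The other orthogonality relations give the decomposition with

$$\xi=b_0\,\mathbb E_\pi[(e^u-1)z],\qquad \xi'=b_0\,\mathbb E_\pi[(e^u-1-u)F_{\rm nl}].$$

On the range of $u$, we have $u(e^u-1)\ge cu^2$, $|e^u-1|\le C|u|$, and $|e^u-1-u|\le C\delta|u|$. These inequalities and Cauchy–Schwarz prove the three bounds. The first bound implies $\|\xi\|\ge c\|\bar v\|$, so $\|m(v)\|\ge(c\sigma-C\delta\nu)\|\bar v\|$. Conditions (M3) and (M1) finish the proof. ∎

**Proof of Theorem 4.1.** Put

$$X_w(x)=\frac{e^{G_w\cdot s(x)}}{M(x)},\qquad \omega(a)=X_a(\varnothing)\frac{M(a)}{Z(a)}.$$

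For fixed $x$, the variables $X_w(x)$ are independent, have mean one, and satisfy $|X_w(x)-1|\le C\delta$. Substituting (2) into (5) gives

$$
\widehat\pi(a)=b\,\pi(a)\,e^{g\cdot t(a)}\omega(a), \tag{12}
$$

where $b\in[e^{-6\delta},e^{6\delta}]$ is a normalizing constant. Thus $\widehat\pi/\pi\in[e^{-12\delta},e^{12\delta}]$, and $c\Sigma\preceq\widehat\Sigma\preceq C\Sigma$.

*Step 1: the effect of the other rows.* We use two standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$.

- If $U_i$ are independent, centered, and bounded by $r$, and $u_i$ are fixed Euclidean vectors, then $\|\sum_iU_iu_i\|$ has $\psi_2$ norm at most $Cr(\sum_i\|u_i\|^2)^{1/2}$. This follows from its second moment and the bounded-differences inequality.
- If a real process $(U_v)$ on a ball of radius $r$ in a normed space of dimension at most $L$ has $\|U_v-U_{v'}\|_{\psi_2}\le k\|v-v'\|$, then $\sup_v|U_v-U_0|$ has $\psi_2$ norm at most $Ckr\sqrt L$. This is Dudley's inequality [20, Theorem 8.1.6].

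Apply the first fact to the identities

$$\frac{Z(x)}{M(x)}-1=\sum_wp(w\mid x)\big(X_w(x)-1\big),$$

$$\Psi_q(x)-\Psi_p(x)=\frac{M(x)}{Z(x)}\sum_wp(w\mid x)\big(X_w(x)-1\big)\big(\Phi(w)-\Psi_p(x)\big).$$

Since $M/Z\le e^2$, both $|M(x)/Z(x)-1|$ and $\|\Psi_q(x)-\Psi_p(x)\|$ have $\psi_2$ norm at most $C\delta\sqrt{\operatorname{col}(x)}$.

For a fixed function $\varphi$ on $\mathcal V$ with Euclidean or Frobenius norm at most one, define

$$\mathcal D(\varphi)=\sup_{v\in2K}\big\|\mathbb E_\pi\big[e^{v\cdot t(A)}(\omega(A)-1)\varphi(A)\big]\big\|.$$

Split $\omega(a)-1=(X_a(\varnothing)-1)+X_a(\varnothing)(M(a)/Z(a)-1)$. The second term contributes at most $C\,\mathbb E_\pi|M(A)/Z(A)-1|$. By the triangle and Jensen inequalities, this has $\psi_2$ norm at most $C\delta\sqrt\kappa$.

The first term contributes the supremum of

$$U_v=\Big\|\sum_a\pi(a)\big(X_a(\varnothing)-1\big)e^{v\cdot t(a)}\varphi(a)\Big\|.$$

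The first fact gives $\|U_0\|_{\psi_2}\le C\delta\sqrt\kappa$ and $\|U_v-U_{v'}\|_{\psi_2}\le C\delta\sqrt\kappa\max_a|(v-v')\cdot t(a)|$. The set $2K$ is a ball of radius $4\delta$ for this maximum norm. The second fact therefore gives $\|\mathcal D(\varphi)\|_{\psi_2}\le C\delta\sqrt{\kappa L}$.

Take $\varphi_1=(F-\mathbb E_\pi F)/2$ and $\varphi_2=\lambda F_{\rm res}\,(1,z^\top)/6$. With probability at least $1-\beta/V$,

$$
\mathcal D(\varphi_1)+\mathcal D(\varphi_2)+\mathbb E_\pi\|\Psi_q(Ay)-F(A)\|+\|\Psi_q(y)-\Psi_p(y)\|\le C\eta. \tag{13}
$$

The rest of the argument is deterministic on this event. The supremum in $\mathcal D$ allows $v$ to depend on the key.

*Step 2: the moment.* Write

$$\Psi_q(Ay)-\Psi_q(y)=(F-\mathbb E_\pi F)+(\Psi_q(Ay)-F)+(\mathbb E_\pi F-\Psi_p(y))+(\Psi_p(y)-\Psi_q(y)).$$

Equations (4), (12), and (13) then give

$$
\sup_{\theta\in K}\big\|\widehat m(\theta)-b\,m(g-\theta)\big\|\le C\eta. \tag{14}
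$$

*Step 3: the slope.* We have $\widehat R=\widehat\Gamma\Sigma^{-1/2}$, where $\widehat\Gamma$ is the slope of $\Psi_q(Ay)$ on $z$ under $\widehat\pi$. Put $E=F_{\rm nl}+F_{\rm res}+(\Psi_q(Ay)-F)$. By (11),

$$\widehat\Gamma-\Gamma=\operatorname{Cov}_{\widehat\pi}(E,z)\operatorname{Cov}_{\widehat\pi}(z)^{-1}.$$

Since $\operatorname{Cov}_{\widehat\pi}(z)\succeq cI$ and $\|\mathbb E_{\widehat\pi}z\|\le C$, the operator norm of this difference is at most $C\|\mathbb E_{\widehat\pi}[E\,(1,z^\top)]\|$. We bound the three parts of $E$ separately.

- For $F_{\rm nl}$, the expectation under $\pi$ is zero and $|\widehat\pi/\pi-1|\le C\delta$. Cauchy–Schwarz gives $C\delta\nu$.
- For $F_{\rm res}$, we have $\mathbb E_\pi[e^{g\cdot t(A)}F_{\rm res}\,(1,z^\top)]=0$. By (12), its contribution is at most $6b\,\mathcal D(\varphi_2)/\lambda\le C\eta/\lambda$.
- For $\Psi_q(Ay)-F$, equation (13) and $\|z\|\le2/\lambda$ give $C\eta/\lambda$.

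Hence $\|\widehat\Gamma-\Gamma\|\le C(c_0+c_1)\sigma$. For small $c_0,c_1$, the matrix $\widehat\Gamma$ has full column rank, $\|\widehat\Gamma^+\|\le2/\sigma$, and $\widehat R^+=\Sigma^{1/2}\widehat\Gamma^+$.

*Step 4: contraction.* Fix $\theta\in K$, and put $v=g-\theta$ and $d=\widehat R^+\widehat m(\theta)$. Lemma A.1, equation (14), and the identity $\widehat\Gamma^+\Gamma\xi=\xi+\widehat\Gamma^+(\Gamma-\widehat\Gamma)\xi$ give

$$\big\|\widehat\Gamma^+\widehat m(\theta)-b\xi\big\|\le C(c_0+c_1)\|\bar v\|+C\eta/\sigma.$$

The constants $C$ here do not depend on $c_0,c_1$. Also $v\cdot d=\bar v\cdot\widehat\Gamma^+\widehat m(\theta)$, and $|v|_{\widehat\Sigma}$ is within constant factors of $\|\bar v\|$. Taking $c_0,c_1$ small enough and using Young's inequality on the term $\|\bar v\|\eta/\sigma$, we obtain

$$v\cdot d\ge c|v|_{\widehat\Sigma}^2-C(\eta/\sigma)^2,\qquad d^\top\widehat\Sigma^{-1}d\le C|v|_{\widehat\Sigma}^2+C(\eta/\sigma)^2.$$

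Projection onto $K$ does not increase the distance to $g\in K$. With $v_j=g-\theta_j$, $d_j=\widehat R^+\widehat m(\theta_j)$, and $\alpha$ small enough,

$$|v_{j+1}|_{\widehat\Sigma}^2\le|v_j|_{\widehat\Sigma}^2-2\alpha\,v_j\cdot d_j+\alpha^2d_j^\top\widehat\Sigma^{-1}d_j\le(1-c)|v_j|_{\widehat\Sigma}^2+C(\eta/\sigma)^2.$$

Initially $|v_0|_{\widehat\Sigma}\le2\delta$. Since $\kappa\ge1/V$, we have $\eta\ge\delta/\sqrt V$. After $\lceil C\log V\rceil$ steps, therefore, $\|\bar v_j\|\le C\eta/\sigma$. Condition (M1) gives (7), and a union bound over $y$ completes the proof. ∎

**Proof of Corollary 4.2.** Work on the event of Theorem 4.1. By (3), $\widehat p\propto pe^{r}$ at each prefix, with $|r|\le\Delta$. Hoeffding's lemma gives

$$D_{\rm KL}(p\Vert\widehat p)=\log\mathbb E_pe^r-\mathbb E_pr\le\Delta^2/2.$$

The chain rule and Pinsker's inequality bound the total variation between the $N$-token laws by $\Delta\sqrt N/2$. This proves part 1.

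For part 2, each difference $\widehat G_{yi}-\widehat G_{yj}$ is within $\Delta/\tau<\delta_{\rm wm}/2$ of $G_{yi}-G_{yj}\in\{0,\pm\delta_{\rm wm}\}$. Rounding recovers all these differences, and they determine every nonconstant row. When all differences are zero, output the zero row. This fails only if some row is entirely green, which has probability at most $V\gamma^L$. ∎

**Proof of Theorem 4.3.** *Step 1: the guesses.* Put $\ell=\lceil B/\rho^2\rceil$, and draw $w_1,\ldots,w_\ell$ independently from $q_0=q(\cdot\mid\varnothing)$. The set of admissible rows has a $\rho\delta$-net of size at most $(3/\rho)^L$ in the seminorm $\sup_x|v\cdot s(x)|$. A *guess* is a tuple $(g_1,\ldots,g_\ell)$ of net points. Put $\widehat f=f$ if the table is given. Otherwise a guess also contains, for each token $a$, a point $u_a$ from a $\rho\delta$-net of $[-\delta,\delta]$ of size at most $3/\rho$, and $\widehat f_a=q_0(a)e^{-u_a}$.

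The logarithm of the number of guesses is at most $D$, or $D+V\log(3/\rho)$ without the table. We construct a model from every guess. We analyze the guess in which $g_j$ is nearest to $G_{w_j}$ and $u_a$ is nearest to $G_a\cdot s(\varnothing)$. For this guess, $\log(\widehat f_a/f_a)$ is within $\rho\delta$ of a constant independent of $a$.

*Step 2: clean forecasts from the sampled rows.* Let $\bar\Phi=(1,\Phi)$. By (2),

$$H(x):=\sum_wq(w\mid x)e^{-G_w\cdot s(x)}\bar\Phi(w)=\frac{(1,\Psi_p(x))}{Z(x)}.$$

With $\Lambda_x(w)=\min\{q(w\mid x)/q_0(w),\,e^4B\}$, estimate this vector by

$$\widehat H(x)=\sum_wq(w\mid x)\bar\Phi(w)+\frac1\ell\sum_{j=1}^\ell\Lambda_x(w_j)\big(e^{-g_j\cdot s(x)}-1\big)\bar\Phi(w_j).$$

The error $\operatorname{err}(x)=\|\widehat H(x)-H(x)\|$ has three sources.

- Replacing $g_j$ by $G_{w_j}$ changes $\widehat H(x)$ by at most $C\rho\delta$ in expected norm, because $\mathbb E\Lambda_x(w_j)\le1$.
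- After this replacement, the sampling error has expected norm at most $C\delta\sqrt{B/\ell}\le C\rho\delta$, because $\mathbb E\Lambda_x(w_j)^2\le e^4B$.
- The truncation bias is at most $C\delta\sum_w(p(w\mid x)-Bf_w)_+$, because $q\le e^2p$ and $q_0\ge e^{-2}f$.

Condition (8) now gives

$$
\mathbb E\sum_{x\in\mathcal V^j}p(x)\operatorname{err}(x)\le C\rho\delta\qquad(j=1,2). \tag{15}
$$

Clip the first coordinate of $\widehat H(x)$ to $[e^{-\delta},e^\delta]$ and call the result $1/\widehat Z(x)$. Multiply the other coordinates by $\widehat Z(x)$ and project onto the unit ball to obtain $\widehat\Psi(x)$. Then

$$|\widehat Z(x)/Z(x)-1|+\|\widehat\Psi(x)-\Psi_p(x)\|\le C\operatorname{err}(x).$$

*Step 3: all other rows.* For each token $y$, let $\widehat G_y$ minimize

$$\Big\|\sum_a\widehat f_a\,q(y\mid a)\,\widehat Z(a)\,e^{-\theta\cdot t(a)}\big(\widehat\Psi(ay)-\widehat\Psi(y)\big)\Big\|$$

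over $\{\theta\in\mathcal U:\|\theta\|_*\le2\delta\}$. This set is contained in $K$ and contains $g$. After division by a positive factor independent of $\theta$, the vector inside the norm differs from $m(g-\theta)$ by at most

$$\eta'_y=C\big(\rho\delta+\varepsilon_y+\operatorname{err}(y)+\mathbb E_{\pi_y}[\operatorname{err}(A)+\operatorname{err}(Ay)]\big),$$

uniformly in $\theta$. Since $m(0)=0$, minimality gives $\|m(g-\widehat G_y)\|\le2\eta'_y$.

Put $\Delta_y=\|\widehat G_y-G_y\|_*$. Lemma A.1 gives $\Delta_y\le C\eta'_y/(\sigma\lambda)$ for transmitting tokens, and $\Delta_y\le4\delta$ for every token. Because $f_y\pi_y(a)=p(ay)$, equation (15) and the mass assumption yield

$$\mathbb E\sum_yf_y\Delta_y\le\frac{C\rho\delta}{\sigma\lambda}+4\zeta\delta\le C\zeta\delta.$$

Form the model (3) with $\widehat f$ in place of $f$. At each prefix it is proportional to $pe^r$, where $|r(y)|\le\Delta_y+\rho\delta\le5\delta$. Its divergence from the base model at that prefix is

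$$\log\mathbb E_pe^r-\mathbb E_pr\le\mathbb E_p[e^r-1-r]\le C\delta\,\mathbb E_p|r|.$$

Every position has marginal $f$. The chain rule therefore shows that the $N$-token law $p^\star$ of this model satisfies $\mathbb E\,D_{\rm KL}(p^{(N)}\Vert p^\star)\le CN\zeta\delta^2$.

*Step 4: choosing among guesses.* Condition on $w_1,\ldots,w_\ell$, and put the uniform prior on the $J$ guesses. Let $\widehat p_i$ be the posterior predictive law of a new text after $i$ clean texts. The mixture law of $n+1$ texts is pointwise at least $(p^\star)^{\otimes(n+1)}/J$. By the chain rule,

$$\sum_{i=0}^n\mathbb E\,D_{\rm KL}\big(p^{(N)}\Vert\widehat p_i\big)\le(n+1)D_{\rm KL}\big(p^{(N)}\Vert p^\star\big)+\log J.$$

Output the average of $\widehat p_0,\ldots,\widehat p_n$. Convexity of the divergence, followed by averaging over the sampled tokens, proves (9). ∎

**Proof of Theorem 4.4.** We use Assouad's method. Divide the vocabulary into $L$ equal classes, and divide each class into pairs of tokens. Pair the lists as $\{1,2\},\{3,4\},\ldots$. A *block* consists of a token pair $\{y,y'\}$ and a list pair $\{i,i'\}$. Give each of the $VL/4$ blocks an independent uniform sign $\chi$, and put

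$$\chi_{yi}=\chi_{y'i'}=\chi,\qquad\chi_{y'i}=\chi_{yi'}=-\chi.$$

The decoder state is the indicator vector of the last token's class, with an extra coordinate for the empty prefix. The selector chooses the list with the index of that class, and $s(\varnothing)=e_1$. The base head has entries $\delta\,\mathbf 1\{\chi_{yi}=1\}$ and is zero in the extra coordinate. After a token of class $i$,

$$p(y\mid x)=\frac{1+\vartheta\chi_{yi}}V,\qquad\vartheta=\tanh(\delta/2)\in[\delta/3,\delta/2].$$

Since $\sum_i\chi_{yi}=0$, the uniform initial law is stationary. The classes of successive tokens are independent and uniform. Each class has $\pi_y$-mass at least $1/(2L)$, which gives (M1). The forecast $\Psi_p(ay)$ does not depend on $a$, so the covariance in (M2) is zero.

Call a block *hidden* if its list pair is not $\{1,2\}$ and its four marked head entries all equal $\delta$. For either sign, this requires two specified green entries and two specified red entries, so it has probability $\gamma^2(1-\gamma)^2$. The extra column of the marked head reveals only list 1. Conditional on the marked weights, the signs of the hidden blocks are therefore independent and uniform. The expected number of hidden blocks is at least $\gamma^2(1-\gamma)^2VL/8$.

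Fix a hidden block and all other signs. Flipping its sign affects a transition only when the previous token lies in one of two classes, and the divergence of such a transition is $2\vartheta\delta/V$. The two laws of the clean data thus have divergence at most

$$\frac{VL}{4\delta^2}\cdot\frac2L\cdot\frac{2\vartheta\delta}V\le\frac12,$$

and total variation at most $1/2$.

The loss in (10) is at least $V^{-1}\sum_{a,y}\big(\sqrt{p(y\mid a)}-\sqrt{\widehat p(y\mid a)}\big)^2$. Each block accounts for $4V/L$ pairs $(a,y)$. For any fixed $\widehat p$, the squared errors of one pair under the two signs sum to at least

$$\frac{\big(\sqrt{1+\vartheta}-\sqrt{1-\vartheta}\big)^2}{2V}\ge\frac{\vartheta^2}{2V}.$$

The two losses of the block therefore sum to at least $2\vartheta^2/(VL)$. Integrating over the common part of the two data laws and averaging over the sign gives expected block loss at least $\vartheta^2/(2VL)$. Summing over hidden blocks gives $\gamma^2(1-\gamma)^2\vartheta^2/16$, which implies (10). ∎
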